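# How Far Does Ordinal Knowledge Go? Regret-Minimizing Private Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

Babichenko, Talgam-Cohen, Xu and Zabarnyi proved that a Sender who knows only how a binary-action Receiver ranks the states can persuade him with regret at most $1/e$. We study how far this guarantee extends when Sender signals privately to $k$ Receivers. The Receivers share a known ranking of the states and have no externalities. Sender's payoff is a known monotone function, with values in $[0,1]$, of the set of adopters.

For supermodular payoffs the bound $1/e$ survives. For other payoffs it can fail already with two Receivers, and the regret can tend to $1$ as $k$ grows. In the worst case over priors and over payoffs in the class, the regret is $1-(1+o(1))/\ln k$ for submodular payoffs, $1-\Theta(1/\ln k)$ for anonymous payoffs such as majority voting, $1-k^{-1/3+o(1)}$ for XOS and for subadditive payoffs, and $1-\Theta(\ln k/k)$ for general monotone payoffs. With two states, the last rate is $1-(1+o(1))\ln k/k$. The lower bounds need only two states, and each of the four rates is attained by signaling schemes for every number of states and every prior.

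## 1 Introduction

**Persuasion with ordinal knowledge.** In Bayesian persuasion [12], an informed Sender commits to a signaling scheme in order to influence a Receiver. The best scheme depends on Receiver's utility, which Sender seldom knows. Babichenko, Talgam-Cohen, Xu and Zabarnyi [5] measure the cost of this ignorance by *regret*: the worst-case gap between Sender's payoff and that of a Sender who knows the utility. They consider one Receiver who either adopts or rejects. If nothing is known about his utility, the regret tends to $1$ with the number of states. If his utility from adoption is known to be monotone in the state, the regret is at most $1/e$.

**Many Receivers.** A lobbyist needs a majority of a committee, an entrepreneur needs one of many investors, and a vendor wants a set of customers that covers a market. Each of them can address the members of the audience separately. The standard model for these situations is *private persuasion* [2, 4, 9], in which Sender's payoff is a set function of the adopters. The extension to several Receivers is listed as future work in [5]. We ask:

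(a) Does ordinal knowledge still keep the regret bounded away from $1$?

(b) If it does not, how much can Sender still guarantee?

(c) Which schemes achieve that guarantee?

**Why the answer changes.** With one Receiver, Sender can ignore the possibility that he is very hard to persuade, since an informed Sender would also earn little from him. With many Receivers this reasoning fails. An informed Sender can persuade different Receivers on different events, and so combine many small adoption probabilities into certain success. An ignorant Sender must therefore prepare for every level of difficulty at once.

### 1.1 Our Results

**Settings of interest.** There are $k$ binary-action Receivers with no externalities. Their utilities are unknown, but all are non-decreasing in the state. Sender knows the prior and her own monotone payoff $f:2^{[k]}\to[0,1]$. For a class of payoffs, we consider the largest regret over all payoffs in the class, all finite state spaces and all priors.

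| Class of payoffs | Worst-case regret | Statement |
|---|---|---|
| Supermodular | $1/e$ | Proposition 3.1 |
| Submodular | $1-(1+o(1))/\ln k$ | Theorem 3.3 |
| Anonymous | $1-\Theta(1/\ln k)$ | Theorem 3.4 |
| XOS, subadditive | $1-k^{-1/3+o(1)}$ | Theorem 3.5 |
| All monotone payoffs | $1-\Theta(\ln k/k)$ | Theorem 3.6 |

**Lower bounds.** The answer to (a) is negative, even for a Sender who needs only one adopter or a simple majority. With two Receivers, the worst-case regret is already at least $2/(1+e)\approx0.538$. Each lower bound in the last four rows holds for every prior after multiplication by $1-\mu_n$, where $\mu_n$ is the probability of the best state. To our knowledge, the only lower bound previously available in this model was the single-Receiver value.

**Upper bounds.** For (b), the schemes we construct match the leading constant in the submodular case. They match up to a constant factor in the anonymous and general cases, and up to a polylogarithmic factor in the subadditive case. For general payoffs and two states we also obtain the leading constant.

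For (c), the random threshold of [5] remains worst-case optimal for supermodular payoffs. In the other classes, our schemes pool high states with lower ones in proportions that are randomized across Receivers.

### 1.2 Techniques and Organization

Section 2 presents the model and two tools. The first turns any signaling scheme into a random vector of *bids* of mean at most $1$, so that lower bounds reduce to choosing *prices*. The second turns a random vector of *offers* into a signaling scheme for an arbitrary prior. Offers must handle two unknowns for each Receiver: how much he gains from the good states, and where those states end.

Section 3 states the results, with short proofs or proof ideas, and Section 4 lists open questions. The remaining proofs are in the appendices.

### 1.3 Additional Related Work

The closest work is [5]. We use its single-Receiver theorem in Proposition 3.1, and the price distribution in Theorem 3.3 is a discrete version of the strategy it uses against multiplicative approximation.

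Private persuasion with known utilities is studied by Arieli and Babichenko [2], Babichenko and Barman [4], and Dughmi and Xu [9]. Zabarnyi [14] extends it to communication hierarchies. The informed scheme in Lemma 2.2 comes from [2], and the view of a private scheme as a state-by-state coupling of individual schemes appears in [3]. Bids constrained in expectation are familiar from General Lotto games [11]. Lemma A.1 is a standard inequality of the type used in [6]. The payoff in our XOS lower bound builds on the block function that shows a large correlation gap for subadditive functions [1].

Castiglioni et al. [7] study many Receivers with finitely many unknown types in an online model, where the benchmark is the best fixed scheme in hindsight. In [8], Receivers report their types. Our interaction takes place once, there are no reports, and the benchmark is tailored to the actual utilities. Haghtalab, Qiao and Yang [10] study a different kind of robustness, in which utilities are known but private signals may leak.

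## 2 Our Setting

**Prior and signaling scheme.** The state $\omega\in[n]$, $n\ge2$, is drawn from a commonly known prior $\mu$ with full support. A *scheme* $\pi$ maps each state to a distribution over signal profiles $(s_1,\dots,s_k)$ in a product of standard Borel spaces. Receiver $i$ knows $\pi$ and observes only $s_i$. Sender can mix schemes by announcing to everyone which one was drawn.

**Utilities and adoption.** Receiver $i$ gets $0$ from rejecting and $u_i(\omega)$ from adopting, where $u_i:[n]\to\mathbb R$ is non-decreasing. He adopts if and only if $\mathbb E[u_i(\omega)\mid s_i]\ge0$. We write $A$ for the random set of adopters.

**Objective.** Sender's payoff is $f(A)$, where $f:2^{[k]}\to[0,1]$ is monotone and $f(\emptyset)=0$. The payoff is

- *submodular* if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T$, and *supermodular* if the reverse inequality always holds;
- *anonymous* if $f(S)$ depends only on $|S|$;
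- *XOS* if it is a maximum of non-negative additive functions;
- *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$.

Submodular and XOS payoffs are subadditive. Throughout, $L=\ln k$ and $H_k=\sum_{j\le k}1/j$. Constants in asymptotic notation, and the meaning of "large $k$", never depend on $f$, $n$ or $\mu$.

### 2.1 Thresholds and Capacities

Following [5], with the direction reversed, we represent the state by a uniform *rank* $z\in[0,1]$. The interval $[0,\mu_n]$ corresponds to state $n$, the next interval of length $\mu_{n-1}$ to state $n-1$, and so on. Sender can sample $z$ given $\omega$. Receiver $i$'s utility becomes a non-increasing function $U_i(z)$. Define
$$B_i=\int_0^1U_i^+,\qquad \delta_i=\sup\{z:U_i(z)>0\},\qquad h_i=\max\Big\{y\in[0,1]:\int_0^yU_i\ge0\Big\},$$
with $\sup\emptyset=0$. Note that $\delta_i\le h_i$.

The *$y$-threshold scheme* announces whether $z\le y$. For $y>0$, Receiver $i$ adopts after the announcement "$z\le y$" exactly when $y\le h_i$. Hence this scheme earns at least $y\,f(\{i:h_i\ge y\})$.

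Given a level $\tau\in(0,1)$, put $c_i=-U_i(\tau)$. The *capacity* of Receiver $i$ is $p_i=B_i/c_i$ if $c_i>0$, and $p_i=\infty$ otherwise.

**Lemma 2.1.**

(a) *In every scheme, $\Pr[i\in A]\le h_i$ and $\Pr[i\in A,\ z>\tau]\le p_i$.*

(b) *If $c_i>0$, then $\delta_i\le\tau$ and*
$$\int_0^yU_i\ge c_ip_i\frac{y}{\delta_i}\quad(0<y\le\delta_i),\qquad \int_0^yU_i\ge c_i(p_i-y)\quad(\delta_i\le y\le\tau).$$

(c) *If $h_i<\tau$, then $c_i>0$ and $p_i\le h_i$.*

*Proof.* The quantity $\mathbb E[U_i(z)\mathbf 1_{i\in A}]$ is non-negative. It is at most $\int_0^{\Pr[i\in A]}U_i$, and for $c_i>0$ it is also at most $B_i-c_i\Pr[i\in A,z>\tau]$. This gives (a).

The first bound in (b) holds because $U_i$ is non-increasing and $\int_0^{\delta_i}U_i=B_i$. The second holds because $U_i\ge-c_i$ on $[0,\tau]$.

For (c), $h_i<\tau$ forces $U_i(\tau)<0$. For every $y\in(h_i,\tau]$, part (b) gives $c_i(p_i-y)\le\int_0^yU_i<0$. Let $y\downarrow h_i$. ∎

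### 2.2 Robust Approach

**Regret definition.** For a profile $u=(u_1,\dots,u_k)$, let $V(\pi,u)=\mathbb Ef(A)$ and $\mathrm{OPT}(u)=\sup_\pi V(\pi,u)$. Define
$$\mathrm{Reg}(f,\mu)=\inf_\pi\sup_u\{\mathrm{OPT}(u)-V(\pi,u)\},$$
where the supremum is over all profiles of non-decreasing utilities. We think of $u$ as chosen by an Adversary.

**Prices.** Our lower bounds use utilities specified by a *price vector* $r\in[0,\infty]^k$. If $0<r_i<\infty$, set
$$u_i^r(n)=\frac{1-\mu_n}{\mu_nr_i},\qquad u_i^r(\omega)=-1\quad(\omega<n).$$
If $r_i=0$, set $u_i^r\equiv1$, and if $r_i=\infty$, set $u_i^r\equiv-1$. A random set $S$ is *affordable at $r$* if $\Pr[i\in S]\le1/r_i$ for all $i$.

**Lemma 2.2.** *For every scheme $\pi$ there is a random bid vector $b\in[0,\infty)^k$, with $\mathbb Eb_i\le1$ for all $i$, that has the following property. If $f(\{i:r_i<\infty\})=1$ and $S$ is affordable at $r$, then*
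$$\mathrm{OPT}(u^r)-V(\pi,u^r)\ge(1-\mu_n)\big(\mathbb Ef(S)-\mathbb Ef(\{i:b_i\ge r_i\})\big).$$

*Proof.* Let $P_i$ and $Q_i$ be the laws of $s_i$ given $\omega=n$ and given $\omega<n$. Draw the signals conditionally on $\omega<n$. Let $b_i$ be the density, evaluated at $s_i$, of the absolutely continuous part of $P_i$ with respect to $Q_i$. Then $\mathbb Eb_i\le1$.

Almost surely, Receiver $i$'s posterior odds of state $n$ are $\mu_nb_i/(1-\mu_n)$, so he adopts exactly when $b_i\ge r_i$. Therefore
$$V(\pi,u^r)\le\mu_n+(1-\mu_n)\,\mathbb Ef(\{i:b_i\ge r_i\}).$$

An informed Sender can recommend adoption to everyone in state $n$, and to the members of $S$ in the other states. By affordability, all Receivers with finite prices follow this recommendation. Hence $\mathrm{OPT}(u^r)\ge\mu_n+(1-\mu_n)\mathbb Ef(S)$. ∎

Call $r$ *winnable* if some affordable $S$ has $f(S)=1$ almost surely. Suppose that a random winnable $r$ satisfies $\mathbb Ef(\{i:b_i\ge r_i\})\le\gamma$ for every independent bid vector with $\mathbb Eb_i\le1$. Averaging Lemma 2.2 over $r$ gives
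$$\mathrm{Reg}(f,\mu)\ge(1-\mu_n)(1-\gamma)\quad\text{for every prior }\mu.\tag{1}$$

**Offers.** For the upper bounds, fix $0<\sigma<\tau<1$. Sender will pool ranks in $[0,\sigma]$ with ranks in $(\sigma,\tau]$. An *offer* is a bounded measurable function $\varphi\ge0$ that vanishes outside $[0,\sigma]$. We say that Receiver $i$ *accepts* it if
$$\int\varphi\,U_i\ge c_i.$$
A Receiver with $c_i\le0$ accepts every offer. All our random offers come from explicit families with finitely many real parameters.

**Lemma 2.3.** *Let $\varphi_1,\dots,\varphi_k$ be random offers, with any joint distribution, such that*
$$(\tau-\sigma)\,\mathbb E\varphi_i(z)\le1\quad\text{for all }i\text{ and }z.\tag{2}$$
*Then there is a scheme $\pi$ such that, for every $u$,*
$$V(\pi,u)\ge(\tau-\sigma)\,\mathbb Ef(\{i:i\text{ accepts }\varphi_i\}).$$

*Proof.* Let $\Phi_i$ be the law of $\varphi_i$. If $z\in(\sigma,\tau]$, draw the offers independently of $z$ and send $\varphi_i$ to Receiver $i$. Otherwise, send him an offer drawn from the measure $(\tau-\sigma)\varphi(z)\,\Phi_i(d\varphi)$. By (2), this measure has mass at most $1$. Send a blank signal with the remaining probability.

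Given the signal $\varphi$, the density of $z$ is proportional to $\mathbf 1_{(\sigma,\tau]}+(\tau-\sigma)\varphi$. The integral of $U_i$ against this function is at least $(\tau-\sigma)(\int\varphi U_i-c_i)$. Thus a Receiver who accepts his offer adopts. ∎

## 3 Regret Minimization

### 3.1 Supermodular Payoffs

We begin with a class to which the single-Receiver guarantee carries over.

**Proposition 3.1.** *For every supermodular $f$ and every prior, $\mathrm{Reg}(f,\mu)\le1/e$. For every $k$, equality holds for some such $f$ and $\mu$.*

*Proof.* Among random sets with given marginals $x_i$, the expectation of a supermodular function is maximized by $\{i:x_i\ge y\}$ with $y$ uniform on $[0,1]$ [13]. By Lemma 2.1(a) and monotonicity,
$$\mathrm{OPT}(u)\le\int_0^1f(\{i:h_i\ge y\})\,dy.$$
As in [5], draw a threshold $y$ with density $1/y$ on $[1/e,1]$. This earns at least $\int_{1/e}^1f(\{i:h_i\ge y\})\,dy$, so the regret is at most $1/e$.

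The payoff $f(S)=\mathbf 1_{1\in S}$ gives the single-Receiver problem. Its regret equals $1/e$ whenever $\mu_n\le1/e$ [5, Theorem 3.6]. ∎

### 3.2 Submodular and Anonymous Payoffs

Let $\mathrm{OR}_k(S)=\mathbf 1_{S\ne\emptyset}$. This payoff is both submodular and anonymous, and it breaks the bound $1/e$ as soon as there is a second Receiver.

**Proposition 3.2.** *For every prior, $\mathrm{Reg}(\mathrm{OR}_2,\mu)\ge(1-\mu_n)\dfrac{2}{1+e}$.*

*Proof.* Suppose that a scheme has regret at most $(1-\mu_n)R$, where $0<R<1$. Let $b$ be its bid vector, and put $Q(p)=\frac12\sum_{i=1,2}\Pr[b_i\ge1/p]$.

For $p,p'>0$ with $p+p'\le1$, apply Lemma 2.2 to the prices $(1/p,1/p')$ and $(1/p',1/p)$, taking $S$ to contain the two Receivers on disjoint events. Averaging gives
$$Q(p)+Q(p')\ge p+p'-R.$$
Similarly, the prices $(1,\infty)$ and $(\infty,1)$ give $Q(1)\ge1-R$. Since $\mathbb Eb_i\le1$,
$$\begin{aligned}
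1\ge\int_0^\infty\frac{Q(p)}{p^2}\,dp
&\ge Q(1)+\int_0^{1/2}\left[\frac{Q(p)+Q(1-p)}{(1-p)^2}+Q(p)\Big(\frac1{p^2}-\frac1{(1-p)^2}\Big)\right]dp\\
&\ge2(1-R)+\int_{R/2}^{1/2}\Big(p-\frac R2\Big)\Big(\frac1{p^2}-\frac1{(1-p)^2}\Big)dp=\ln\frac{2-R}{R}.
\end{aligned}$$
Hence $R\ge2/(1+e)$. ∎

For many Receivers, the same payoff is asymptotically the worst submodular one.

**Theorem 3.3.** *For every $k$ and every prior,*
$$\mathrm{Reg}(\mathrm{OR}_k,\mu)\ge(1-\mu_n)\Big(1-\frac1{H_k}\Big).$$
*Conversely, for every submodular $f$ and every prior, $\mathrm{Reg}(f,\mu)\le1-\dfrac{1-o(1)}{\ln k}$.*

*Proof of the lower bound.* Adversary draws $j\in[k]$ with probability $1/(jH_k)$. She gives price $j$ to a uniformly random set of $j$ Receivers and price $\infty$ to the rest. A uniformly random singleton from this set is affordable, so the prices are winnable. For fixed bids, the expected number of Receivers with $b_i\ge r_i$ is
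$$\sum_{j=1}^k\frac1{jH_k}\cdot\frac jk\sum_i\mathbf 1_{b_i\ge j}\le\frac1{kH_k}\sum_ib_i.$$
Apply (1) with $\gamma=1/H_k$. ∎

*Proof idea of the upper bound.* Sender knows neither the capacity of a Receiver nor the location of his good states. Guessing both would cost two logarithmic factors. Instead, she divides the top ranks into disjoint cells and makes offers from each cell. Different cells do not compete in constraint (2), and their acceptance probabilities add up. Only the uncertainty about the capacity then costs a logarithm. See Appendix A.

Voting exhibits the same order of regret. For odd $k$, let $\mathrm{MAJ}_k(S)=\mathbf 1_{|S|>k/2}$.

**Theorem 3.4.** *For every odd $k$ and every prior,*
$$\mathrm{Reg}(\mathrm{MAJ}_k,\mu)\ge(1-\mu_n)\Big(1-\frac1{H_{(k+1)/2}}\Big).$$
*Conversely, for every anonymous $f$ and every prior, $\mathrm{Reg}(f,\mu)\le1-\Omega(1/\ln k)$.*

*Proof idea.* If just under half of the voters always adopt, Sender needs one more, which gives the lower bound. The upper bound has an additional difficulty: while trying to win difficult voters, Sender may be unable to spare a single easy one. We add to each cell a small share of the ranks above it, so that the easy voters accept every offer. See Appendix B.

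### 3.3 Subadditive Payoffs

Between submodular and XOS payoffs, the rate changes from logarithmic to polynomial.

**Theorem 3.5.** *For all large $k$, there is an XOS payoff $f$ such that, for every prior,*
$$\mathrm{Reg}(f,\mu)\ge(1-\mu_n)\Big(1-24\Big(\frac{\ln k}{k}\Big)^{1/3}\Big).$$
*Conversely, for every subadditive $f$ and every prior, $\mathrm{Reg}(f,\mu)\le1-\Omega\big(k^{-1/3}/\ln^3k\big)$.*

*Proof idea.* Suppose that a hidden $\alpha$-fraction of the Receivers have price $1/p$, and that they are partitioned into $1/p$ valuable blocks of size $\alpha kp$. Sender has three natural options:

- Bidding on everyone with probability $p$ earns $p$.
- Bidding on a block of some other instance earns about $\alpha$, through its overlap with the hidden set.
- Bidding independently earns about $1/(\alpha kp)$ more, by reaching a few members of some block.

The three terms balance at $\alpha=p=k^{-1/3}$. A random family of blocks shows that Sender has no substantially better option. A minimax argument shows that these options suffice for every subadditive payoff. See Appendix C.

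### 3.4 General Monotone Payoffs

**Theorem 3.6.** *There are monotone payoffs $f_k:2^{[k]}\to\{0,1\}$ such that, for every prior,*
$$\mathrm{Reg}(f_k,\mu)\ge(1-\mu_n)\Big(1-(1+o(1))\frac{\ln k}{k}\Big).$$
*Conversely, for all large $k$, every monotone $f$ and every prior,*
$$\mathrm{Reg}(f,\mu)\le1-\frac{\ln k}{5k}.$$
*For $n=2$, the upper bound improves to $1-(1-o(1))\ln k/k$.*

The factor $\ln k$ in the upper bound requires private signals. In a public scheme all bids coincide, so for $\mathrm{OR}_k$ with all prices equal to $k$, its regret is at least $(1-\mu_n)(1-1/k)$.

*Proof idea.* On an event of probability about $\ln k/k$, Sender makes independent exponential bids of mean about $k/\ln k$, truncated from below. The prices in an affordable random set sum to at most $k$ in expectation. With slightly inflated bids, a set of this total price is won with probability at least $k^{-1+\eta}$, for a small fixed $\eta>0$. We find $\Omega(k/\ln^2k)$ valuable sets for which these events are independent, so one of them is won with high probability.

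For the lower bound, Adversary hides disjoint winning blocks of size about $(\ln k)/x$, where $x$ is approximately exponentially distributed. See Appendix D.

## 4 Conclusions and Future Work

For one Receiver, knowing the ranking of the states is enough for constant regret. In private persuasion, this remains true for supermodular payoffs. For the other classes studied here, the worst-case regret tends to $1$, at rates ranging from $1/\ln k$ to $\ln k/k$.

Several questions remain open. Theorem 3.5 leaves a polylogarithmic gap, and we do not give an efficient algorithm for its scheme. The leading constant is undetermined for anonymous payoffs, and for general payoffs with more than two states. Our upper bounds also use the assumption that all Receivers rank the states in the same way. It would be interesting to know the rates when the rankings are known but different.

## References

[1] S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. *Operations Research* 60, 2012.

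[2] I. Arieli and Y. Babichenko. Private Bayesian persuasion. *Journal of Economic Theory* 182, 2019.

[3] I. Arieli, Y. Babichenko and F. Sandomirskiy. Persuasion as transportation. *EC*, 2022.

[4] Y. Babichenko and S. Barman. Computational aspects of private Bayesian persuasion. arXiv:1603.01444, 2016.

[5] Y. Babichenko, I. Talgam-Cohen, H. Xu and K. Zabarnyi. Regret-minimizing Bayesian persuasion. *Games and Economic Behavior* 136:226–248, 2022. Numbering follows arXiv:2105.13870.

[6] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.

[7] M. Castiglioni, A. Marchesi, A. Celli and N. Gatti. Multi-receiver online Bayesian persuasion. *ICML*, 2021. arXiv:2106.06480.

[8] M. Castiglioni, A. Marchesi and N. Gatti. Bayesian persuasion meets mechanism design: Going beyond intractability with type reporting. arXiv:2202.00605, 2022.

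[9] S. Dughmi and H. Xu. Algorithmic persuasion with no externalities. *EC*, 2017. arXiv:1609.06825.

[10] N. Haghtalab, M. Qiao and K. Yang. Leakage-robust Bayesian persuasion. arXiv:2411.16624, 2024.

[11] S. Hart. Discrete Colonel Blotto and General Lotto games. *International Journal of Game Theory* 36, 2008.

[12] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review* 101, 2011.

[13] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

[14] K. Zabarnyi. Designing information in a forest: Algorithmic aspects. arXiv:2611.16327, 2026.

## A Proof of the Upper Bound in Theorem 3.3

**Lemma A.1.** *Let $f$ be monotone and submodular, and let $\beta\in(0,1]$. Let $S$ be a random set with $\Pr[i\in S]\le x_i\le1$. If $R$ contains each $i$ independently with probability at least $\beta x_i$, then $\mathbb Ef(R)\ge\frac{\beta}{1+\beta}\mathbb Ef(S)$.*

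*Proof.* By monotonicity, we may assume that the probabilities equal $\beta x_i$. Take $R$ independent of $S$, and put $g_i=\mathbb E[f(R\cup\{i\})-f(R)]$. Submodularity gives $\mathbb Ef(S)\le\mathbb Ef(R)+\sum_ix_ig_i$.

Now add the elements of $R$ in increasing order. The event $i\in R$ is independent of $R\cap[i-1]$, and the expected marginal value of $i$ with respect to that set is at least $g_i$. Thus $\mathbb Ef(R)\ge\beta\sum_ix_ig_i$. Combining the two inequalities proves the lemma. ∎

**The scheme.** Fix $\eta\in(0,1/10)$, and let $k$ be large in terms of $\eta$. Set
$$\sigma=\eta,\qquad\tau=2\eta,\qquad y_0=\frac1{\eta L},\qquad q_0=\frac{\eta^2}{2kL},\qquad\rho=\frac{1-\eta}{\eta L}.$$
Let $d_j=(1+\eta)^j\eta/k$, and let $N$ be the least index with $d_N\ge y_0$. Then $d_N\le\sigma$ and $N+1\le2L/\eta$. The *cells* are $I_0=[0,d_0]$ and $I_j=(d_{j-1},d_j]$ for $1\le j\le N$.

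Each Receiver independently gets the offer $q^{-1}\mathbf 1_{I_j}$ with probability $\rho\,dq$, for each $j$ and each $q\in[q_0,y_0]$. These probabilities total at most $(N+1)\rho y_0\le2/(\eta^3L)\le1$. With the remaining probability he gets the zero offer. Since the cells are disjoint,
$$(\tau-\sigma)\mathbb E\varphi_i(z)\le\eta\rho\ln\frac{y_0}{q_0}=(1-\eta)\frac{L+\ln(2/\eta^3)}{L}\le1.$$
Let $\pi$ use the scheme of Lemma 2.3 with probability $1-\eta$, and the $y_0$-threshold scheme with probability $\eta$.

**Acceptance probabilities.** Fix $u$ and let $G=\{i:h_i\ge y_0\}$. Consider $i\notin G$. By Lemma 2.1(c), $c_i>0$ and $p_i,\delta_i<y_0$. Put $x_j=c_i^{-1}\int_{I_j}U_i$, which is at most $p_i$. Receiver $i$ accepts with probability $\rho\sum_j(x_j-q_0)^+$.

If $\delta_i\le d_0$, Lemma 2.1(b) gives $x_0\ge p_i-\eta/k$. Otherwise, let $m$ be the largest index with $d_m<\delta_i$. Then $d_m\ge\delta_i/(1+\eta)$, and the same lemma gives $\sum_{j\le m}x_j\ge(1-\eta)p_i$.

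Since $(N+1)q_0\le\eta/k$, in both cases the acceptance probability is at least
$$\rho\big((1-\eta)p_i-2\eta/k\big)^+\ge\beta p_i',\qquad\text{where }\beta=(1-\eta)\rho,\quad p_i'=(p_i-3\eta/k)^+.$$
For $i\in G$, put $p'_i=0$.

**Comparison with an informed Sender.** Let $A$ be the set of adopters under an arbitrary scheme. Put $S=A\setminus G$ if $z>\tau$, and $S=\emptyset$ otherwise. By subadditivity,
$$\mathbb Ef(A)\le2\eta+f(G)+\mathbb Ef(S).$$
By Lemma 2.1(a), $\Pr[i\in S]\le p_i$. Deleting elements at random, we obtain $S'\subseteq S$ with $\Pr[i\in S']\le p_i'$ and $\Pr[i\in S\setminus S']\le3\eta/k$. Hence $\mathbb Ef(S')\ge\mathbb Ef(S)-3\eta$.

For large $k$ we have $\beta\le\eta$. Lemmas 2.3 and A.1 give
$$V(\pi,u)\ge\frac{f(G)}{L}+(1-\eta)\eta\,\frac{\beta}{1+\beta}\,\mathbb Ef(S')\ge\frac{(1-\eta)^4}{L}\big(\mathbb Ef(A)-5\eta\big).$$
Taking the supremum over schemes replaces $\mathbb Ef(A)$ by $\mathrm{OPT}(u)$. Since $\mathrm{OPT}(u)\le1$, the regret is at most $1-(1-\eta)^4(1-5\eta)/L$. As $\eta$ is arbitrary, the theorem follows. ∎

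## B Proof of Theorem 3.4

For the lower bound, give price $0$ to $(k-1)/2$ fixed Receivers. On the other $(k+1)/2$ Receivers, use the random prices from the proof of Theorem 3.3. The same calculation applies. We turn to the upper bound, for $k\ge2$.

**The scheme.** Let $J=\lceil2\log_2k\rceil$, $C=160$, $\sigma=1/(3C(J+1))$ and $\tau=2\sigma$. The *scales* are the numbers $\sigma2^{-j}$ for $0\le j\le J$. The smallest scale $q_0$ is at most $\sigma/k^2$. For scales $q\le d$, define
$$\varphi_{q,q}=\frac1q\mathbf 1_{[0,q]},\qquad\varphi_{q,d}=\frac1q\Big(\mathbf 1_{(d/2,d]}+\frac d\sigma\mathbf 1_{[0,d/2]}\Big)\quad(q<d).$$

With probability $1/2$, all offers are zero. Otherwise the scheme is *active*. In that case each Receiver independently gets $\varphi_{q,d}$ with probability $Cq$, for each pair $q\le d$. These probabilities total at most $4C\sigma\le1$, and the remainder goes to $\varphi_{\sigma,\sigma}$.

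For each $q$ we have $\sum_{d\ge q}q\,\varphi_{q,d}(z)\le3$. Therefore
$$\sigma\,\mathbb E\varphi_i(z)\le\tfrac12\big(1+3C\sigma(J+1)\big)=1,$$
which is (2). In the next two steps we fix a Receiver and drop his index.

**A Receiver with $p\ge4\sigma$ accepts every $\varphi_{q,d}$.** We may assume $c>0$. If $U(d)\ge c$, he accepts because $\int\varphi_{q,d}\ge1$.

Otherwise, $U^+\le c$ on $[d,\tau]$, $U^+=0$ beyond $\tau$, and $U\ge-c$ on $[0,d]$. Hence
$$\int_0^dU\ge B-c(\tau-d)-cd\ge2c\sigma.$$
This settles the case $q=d$. For $q<d$,
$$q\int\varphi_{q,d}U=\Big(1-\frac d\sigma\Big)\int_{d/2}^dU+\frac d\sigma\int_0^dU\ge-\frac{cd}2+2cd\ge cq.$$

**A Receiver with $p<4\sigma$ accepts with probability at least $C(p/16-Jq_0)$ when the scheme is active.** This is trivial if $p<8q_0$. Otherwise, let $q^*$ be the scale in $(p/16,p/8]$. If he accepts $\varphi_{q^*,q^*}$, the claim follows.

Suppose that he does not, so that $\int_0^{q^*}U<cq^*$. Then $U(q^*)<c$, and Lemma 2.1(b) implies $\delta>q^*$. Let $d'$ be the largest scale not exceeding $\delta$. Since $\delta\le2\sigma$, we have $d'\ge\delta/2$, and so $\int_0^{d'}U\ge cp/2$.

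For each scale $d\in(q^*,d']$, put $x_d=c^{-1}\int_{d/2}^dU$. Then $0\le x_d<d/2$ and $\sum_dx_d\ge3p/8$. Whenever $x_d\ge q_0$, there is a scale $q\in(x_d/2,x_d]$. He accepts the corresponding offer $\varphi_{q,d}$, because $U\ge0$ on $[0,d)$. His acceptance probability is therefore at least $C(3p/8-Jq_0)/2$, which proves the claim.

**Comparison with an informed Sender.** If $\mathrm{OPT}(u)\le3/4$, the regret at $u$ is at most $3/4$. Otherwise, take a scheme with $\mathbb Ef(A)>3/4$. Let $t$ be the least size of a set of value at least $1/4$. Then $\Pr[|A|\ge t]\ge2/3$, and so $\Pr[|A|\ge t,\ z>\tau]\ge1/2$.

Let $G=\{i:p_i\ge4\sigma\}$ and $m=t-|G|$. When our scheme is active, all of $G$ accepts. If $m\le0$, this already gives $t$ acceptances.

If $m\ge1$, Lemma 2.1(a) gives $\sum_{i\notin G}p_i\ge m/2$. Conditionally on the scheme being active, the number of acceptances outside $G$ is a sum of independent indicators with mean
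$$\nu\ge Cm/32-CkJq_0\ge5m-\tfrac13\ge4m.$$
By Chebyshev's inequality, this number is below $m$ with probability at most $\nu/(\nu-m)^2\le4/9$.

In either case, Lemma 2.3 gives a payoff of at least $\sigma\cdot\frac12\cdot\frac12\cdot\frac14$. The regret is therefore at most $1-\sigma/16=1-\Omega(1/L)$. ∎

## C Proof of Theorem 3.5

A *$(d,t)$-packing* is a list of $d$ disjoint sets of size $t$, called *blocks*. Here and in Appendix D, we use the following consequence of Hoeffding's inequality and a union bound.

**Fact C.1.** *Consider at most $2^k$ functions of a random object, each with values in $[0,1]$. Take $M=k^3$ independent samples of the object. With probability at least $1-2^ke^{-2k}$, the sample average of every function exceeds its expectation by at most $1/k$.*

### C.1 The lower bound

Let $d=\lfloor(k/L)^{1/3}\rfloor$ and $t=\lfloor k/d^2\rfloor$. For large $k$, we have $dt\le k/d$ and $t\ge dL/2$.

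Let $X$ be a uniformly random $t$-subset of $[k]$. Then $\Pr[Y\subseteq X]\le(t/k)^{|Y|}$ for every $Y$. Expanding the product below shows that, for every fixed $T$,
$$\mathbb Ee^{|X\cap T|}=\mathbb E\prod_{i\in T}\big(1+(e-1)\mathbf 1_{i\in X}\big)\le\Big(1+\frac{(e-1)t}k\Big)^{|T|}\le e^{2t|T|/k}.\tag{3}$$

Draw $M=k^3$ independent uniform $(d,t)$-packings $\mathcal P_1,\dots,\mathcal P_M$ in $[k]$. Let $W_m$ be the union of the blocks of $\mathcal P_m$. With positive probability, both of the following hold.

(i) For all $m\ne m'$ and all $X\in\mathcal P_{m'}$, we have $|X\cap W_m|\le2t/d+8L$.

(ii) For all $T\subseteq[k]$,
$$\frac1M\sum_m\max_{X\in\mathcal P_m}\frac{|X\cap T|}{t}\le\frac{2|T|}{k}+\frac Lt+\frac1k.$$

Indeed, by (3) and Markov's inequality, each of the at most $k^7$ inequalities in (i) fails with probability at most $k^{-8}$. By (3) and Jensen's inequality, a random packing satisfies $\mathbb E\max_X|X\cap T|\le\ln d+2t|T|/k$. So (ii) follows from Fact C.1.

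Fix such packings and define the XOS payoff
$$f(S)=\max_m\max_{X\in\mathcal P_m}\frac{|S\cap X|}{t}.$$
Adversary draws $m$ uniformly, and sets price $d$ on $W_m$ and price $\infty$ elsewhere. A uniformly random block of $\mathcal P_m$ is affordable, so these prices are winnable.

Given a bid vector, let $T=\{i:b_i\ge d\}$. Then $\mathbb E|T|\le k/d$, and the set of Receivers whose price is met is $T\cap W_m$. Bound the contribution of the blocks of $\mathcal P_m$ by (ii), and that of all other blocks by (i). This gives
$$\mathbb Ef(T\cap W_m)\le\frac4d+\frac{9L}{t}+\frac1k\le\frac{23}{d}\le24\Big(\frac Lk\Big)^{1/3}$$
for large $k$. Apply (1). ∎

### C.2 The upper bound

Call $W\subseteq[k]$ *$(p,v)$-rich* if there is a random set $S_W\subseteq W$ with all marginals at most $p$ and $\mathbb Ef(S_W)\ge v$. The next lemma gives one random set that performs well on all rich sets.

**Lemma C.2.** *Let $f$ be monotone and subadditive, let $p,\alpha\in(0,1]$ and $v>0$, and put $m=\lceil\ln(2k)/\alpha\rceil$. There is a random set $T$ with all marginals at most $p$ such that every $(p,v)$-rich $W$ satisfies*
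$$\mathbb Ef(T\cap W)\ge\min\Big\{\frac{v}{16m},\ \frac{v}{8(1+2\alpha kp)}\Big\}.$$

*Proof.* The admissible laws of $T$ form a polytope, and there are finitely many rich sets. By the minimax theorem, it suffices to attain the bound in expectation against a given random rich set $W$, independent of $T$.

Let $P=\{i:\Pr[i\in W]\ge\alpha\}$. By Markov's inequality, $|W\setminus P|\le2\alpha k$ with probability at least $1/2$. Call a realization of $W$ *popular* if $\mathbb Ef(S_W\cap P)\ge v/2$.

*Case 1: $W$ is popular with probability at least $1/4$.* Let $T=S_{W'}\cap P$, where $W'$ is an independent copy of $W$. Its marginals are at most $p$, and $\mathbb Ef(T)\ge v/8$.

The union of $m$ independent copies of $W$ contains $P$ with probability at least $1-ke^{-\alpha m}\ge1/2$. By subadditivity, every fixed $T_0\subseteq P$ therefore satisfies $m\,\mathbb Ef(T_0\cap W)\ge f(T_0)/2$. Hence $\mathbb Ef(T\cap W)\ge v/(16m)$.

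*Case 2: otherwise.* With probability at least $1/4$, the set $W$ is not popular and $Y=W\setminus P$ has size at most $2\alpha k$. For such a $W$, subadditivity gives
$$v/2\le\mathbb Ef(S_W\setminus P)\le p\sum_{i\in Y}f(\{i\}).$$
Let $T$ contain each element independently with probability $p$. The value of a nonempty set is at least the average value of its singletons. By Jensen's inequality,
$$\mathbb Ef(T\cap Y)\ge\sum_{i\in Y}p\,f(\{i\})\,\mathbb E\frac1{1+|T\cap(Y\setminus\{i\})|}\ge\frac{v/2}{1+2\alpha kp}.$$
Averaging over $W$ finishes the proof. ∎

**The scheme.** Let $k$ be large, and set
$$\gamma=k^{-1/3}L^{-3},\qquad\alpha=k^{-1/3}L^2,\qquad\sigma=\tfrac18,\qquad\tau=\tfrac14.$$
Let $\mathcal D$ be the set of powers of two in $[1/(32k),\gamma]$, and put $K=|\mathcal D|^2=O(L^2)$.

For $q\in\mathcal D$, let $T_q$ be given by Lemma C.2 with $p=4q$ and $v=1/(4K)$. Both $m$ and $1+2\alpha kp$ are $O(k^{1/3}/L)$. The guarantee of the lemma is therefore $\Omega(k^{-1/3}/L)$.

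Draw $(q,d)\in\mathcal D^2$ uniformly. Give the offer $q^{-1}\mathbf 1_{[0,d]}$ to the members of $T_q$, and the zero offer to everyone else. Condition (2) holds because $\frac18\cdot4q\cdot q^{-1}\le1$. Mix the resulting scheme equally with the $\gamma$-threshold scheme.

**Comparison with an informed Sender.** We may assume that some scheme has $\mathbb Ef(A)>3/4$, since otherwise the regret at $u$ is at most $3/4$. It suffices to show that our scheme earns $\Omega(\gamma)$.

Let $G=\{i:h_i\ge\gamma\}$. If $f(G)\ge1/8$, the threshold scheme earns at least $\gamma/8$. Assume therefore that $f(G)<1/8$.

Let $F=\{i\notin G:p_i\ge1/(8k)\}$. Put $S=A\cap F$ if $z>\tau$, and $S=\emptyset$ otherwise. By Lemma 2.1(a), the probability that $z>\tau$ and some Receiver outside $G\cup F$ adopts is at most $1/8$. Subadditivity gives
$$\mathbb Ef(S)\ge\tfrac34-\tfrac14-\tfrac18-\tfrac18=\tfrac14.$$

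Each $i\in F$ has $p_i,\delta_i<\gamma$, by Lemma 2.1(c). Assign him a pair $(q,d)\in\mathcal D^2$ as follows. Choose $q\in(p_i/4,p_i/2]$. If $\delta_i\le q$, set $d=q$, and otherwise choose $d\in(\delta_i/2,\delta_i]$. In both cases Lemma 2.1(b) gives $\int_0^dU_i\ge c_iq$, so he accepts the offer associated with $(q,d)$.

By subadditivity, the set $W$ of Receivers assigned to some pair $(q,d)$ satisfies $\mathbb Ef(S\cap W)\ge1/(4K)$. The marginals of $S\cap W$ are at most $4q$, by Lemma 2.1(a). Thus $W$ is $(4q,1/(4K))$-rich. Our offers use this pair with probability $1/K$, so Lemmas 2.3 and C.2 give a payoff of $\Omega(k^{-1/3}/(KL))=\Omega(\gamma)$. ∎

## D Proof of Theorem 3.6

### D.1 The lower bound

Fix $\eta\in(0,1)$, and let $k$ be large in terms of $\eta$. Set
$$J=\lceil\eta^{-2}\rceil,\qquad M=k^3,\qquad\ell=\lceil\log_2(JM)\rceil,\qquad k'=k-2\ell,\qquad D=\lfloor\eta k'/L\rfloor.$$
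Divide the Receivers into $k'$ *ordinary* Receivers and $\ell$ pairs of *index* Receivers. To each $(j,m)\in[J]\times[M]$, assign a different set $C_{j,m}$ containing exactly one Receiver from each pair. None of these sets contains another.

For $j\in[J]$, let $t_j=\lfloor k'/(jD)\rfloor$. Since $t_j\ge L/(j\eta)-1$, for large $k$ we have $k^{1/t_j}\le(1+\eta)e^{j\eta}$.

Let $T$ be a set of $\theta k'$ ordinary Receivers. A uniform $(jD,t_j)$-packing of ordinary Receivers has a block inside $T$ with probability at most
$$\min\{1,k\theta^{t_j}\}\le k^{1/t_j}\theta.$$
By Fact C.1, for each $j$ there are $(jD,t_j)$-packings $\mathcal P_{j,1},\dots,\mathcal P_{j,M}$ such that, for every $T$,
$$\frac1M\big|\{m:T\text{ contains a block of }\mathcal P_{j,m}\}\big|\le(1+\eta)e^{j\eta}\frac{|T|}{k'}+\frac1k.\tag{4}$$

Define $f(S)=1$ if, for some $(j,m)$, the set $S$ contains both $C_{j,m}$ and a block of $\mathcal P_{j,m}$. Otherwise let $f(S)=0$. This payoff is monotone.

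Adversary draws $m$ uniformly, and draws $j$ with probability $e^{-j\eta}/Z$, where $Z=\sum_{j=1}^Je^{-j\eta}$. She sets price $0$ on $C_{j,m}$, price $\infty$ on the other index Receivers, and price $jD$ on the ordinary Receivers. The union of $C_{j,m}$ with a uniformly random block of $\mathcal P_{j,m}$ is affordable, so the prices are winnable.

Fix the bids, and let $T_j$ be the set of ordinary Receivers with $b_i\ge jD$. The index Receivers whose price is met are exactly $C_{j,m}$. So $f(\{i:b_i\ge r_i\})=1$ only if $T_j$ contains a block of $\mathcal P_{j,m}$. By (4), this has probability at most
$$\frac{1+\eta}{Zk'}\sum_j|T_j|+\frac1k\le\frac{1+\eta}{Zk'D}\sum_{i\text{ ordinary}}b_i+\frac1k.$$
Thus (1) applies with
$$\gamma=\frac{1+\eta}{ZD}+\frac1k=\Big(\frac{1+\eta}{\eta Z}+o(1)\Big)\frac Lk.$$
Finally, $\eta Z=\eta(1-e^{-J\eta})/(e^\eta-1)\to1$ as $\eta\to0$. Letting $\eta$ tend to zero sufficiently slowly with $k$ proves the lower bound. ∎

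### D.2 The upper bounds

**Lemma D.1.** *Let $\eta\in(0,1/3)$, $\theta\in(0,1]$, $\lambda=(1-3\eta)L/k$ and $p_1,\dots,p_k\in[0,\infty]$. Let $\nu$ be a finite measure on $2^{[k]}$ of total mass at least $1-\eta$, with $\nu\{S:i\in S\}\le p_i$ for every $i$. Let $\xi_1,\dots,\xi_k$ be independent exponential variables of mean $1$, and put*
$$R=\{i:p_i\max(\theta,\xi_i)\ge\lambda\}.$$
*Then $R$ contains a set of positive $\nu$-mass with probability at least $1-\exp(-\eta\theta^2k^\eta/L^2)$.*

*Proof.* For sets of positive mass, put $w(S)=\sum_{i\in S}1/p_i$. Then $\sum_S\nu(S)w(S)\le k$. Call such a set *light* if $w(S)\le k/(1-2\eta)$. By Markov's inequality, the light sets have total mass at least $\eta$.

Every light set satisfies $\lambda w(S)\le(1-\eta)L$, and so
$$\Pr[S\subseteq R]\ge e^{-\lambda w(S)}\ge k^{-1+\eta}.$$

Let $Y=\{i:p_i<\lambda/\theta\}$. Elements outside $Y$ always belong to $R$, so we are done if some light set is disjoint from $Y$. Assume that none is.

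A light set $S$ has $|S\cap Y|\le\lambda w(S)/\theta\le L/\theta$. The sets that meet $S\cap Y$ therefore have total mass at most $(L/\theta)(\lambda/\theta)\le L^2/(\theta^2k)$. Choosing greedily, we find at least $\eta\theta^2k/L^2$ light sets whose intersections with $Y$ are pairwise disjoint. The events $S\subseteq R$ are independent across these sets, and the bound follows. ∎

Fix a small $\eta>0$, let $\lambda=(1-3\eta)L/k$, and let $k$ be large in terms of $\eta$. Both schemes below use a level $\tau\le2L/k$.

If $\mathrm{OPT}(u)\le1-L/k$, the claimed regret bounds hold at $u$. Otherwise, take a scheme with $\mathbb Ef(A)>1-L/k$. Define
$$\nu(S)=\Pr[A=S,\ z>\tau]\cdot\mathbf 1_{f(S)\ge1-\eta}.$$
By Markov's inequality, its total mass is at least $1-\tau-L/(\eta k)\ge1-\eta$. By Lemma 2.1(a), its marginals are at most the capacities $p_i$. For fixed $\theta$, Lemma D.1 thus yields
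$$\mathbb Ef(R)\ge1-\eta-o(1).\tag{5}$$
It remains to construct offers, independent of $u$, that the members of $R$ accept.

**Arbitrary priors.** Take $\theta=1$, $\sigma=\lambda/2$ and $\tau=\lambda$. Let $x_i=\max(1,\xi_i)$, so that $\mathbb Ex_i^2=1+4/e$. With probability $1/(1+4/e)$, independently of the $\xi_i$, make the offers
$$\varphi_i=\frac{x_i^2}{\sigma}\mathbf 1_{[0,\sigma/x_i]}.$$
Otherwise, make all offers zero. Condition (2) holds.

Suppose that $i\in R$ and $c_i>0$, and put $d=\sigma/x_i$. Then $p_i\ge2d$. We apply Lemma 2.1(b).

- If $d\le\delta_i$, then $\int_0^dU_i\ge c_ip_id/\tau\ge c_i\sigma/x_i^2$.
- If $d\ge\delta_i$, then $\int_0^dU_i\ge c_i(p_i-d)\ge c_id\ge c_i\sigma/x_i^2$.

So every member of $R$ accepts $\varphi_i$. By Lemma 2.3 and (5), Sender earns at least
$$\frac{(1-3\eta)(1-\eta-o(1))}{2(1+4/e)}\cdot\frac Lk.$$
Since $2(1+4/e)<4.95$, this exceeds $L/(5k)$ for $\eta=10^{-3}$ and large $k$.

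**Two states.** Suppose first that $\mu_2\ge L/k$. Only members of $G=\{i:u_i(2)\ge0\}$ ever adopt, so $\mathrm{OPT}(u)\le f(G)$. Full revelation earns at least $\mu_2f(G)$, and its regret is at most $1-L/k$.

Now suppose that $\mu_2<L/k$. Take $\theta=\eta$, $\sigma=\mu_2$ and $\tau=\sigma+\lambda/(1+\eta)$, and make the offers
$$\varphi_i=\frac{\max(\eta,\xi_i)}{\lambda}\mathbf 1_{[0,\sigma]}.$$
Condition (2) holds because $\mathbb E\max(\eta,\xi_i)\le1+\eta$.

If $i\in R$ and $c_i>0$, then $p_i>0$, and $\int_0^\sigma U_i=B_i=c_ip_i$. Thus every member of $R$ accepts. By Lemma 2.3 and (5), Sender earns at least
$$\frac{(1-3\eta)(1-\eta-o(1))}{1+\eta}\cdot\frac Lk.$$
As $\eta$ is arbitrary, the regret is at most $1-(1-o(1))L/k$. ∎
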